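# A short proof of selection consistency of adaptively weighted group Lasso for semiparametric quantile regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two main theorems of Honda, Ing, and Wu on varying coefficient quantile regression with ultra-high dimensional covariates. These assert the selection consistency of the adaptively weighted group Lasso and of the high-dimensional information criterion (HDIC). Both follow by convexity from one inequality for increments of the empirical check loss. We prove that inequality with a finite net and the inequalities of Bernstein and Hoeffding. No symmetrization, contraction principle, concentration inequality for suprema, or uniform bound for the discontinuous score process is required. The argument also removes several assumptions and shows that every minimizer of the penalized loss selects the true model.

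**Keywords:** B-spline; convexity; information criteria; Lasso; quantile regression; varying coefficient models.

## 1 Introduction

We reprove Theorems 1 and 2 of Honda, Ing, and Wu [6] by a single elementary argument. Their Theorem 1 says that the adaptively weighted group Lasso (AWG-Lasso) finds the relevant covariates of a varying coefficient quantile regression model and decides which coefficients are constant. Their Theorem 2 says that the BIC-type criterion HDIC does the same. We keep their ranges for the dimension, the size of the covariates, the tuning parameter, and the signal strength. All numbering and comments refer to the 2017 discussion paper version of [6]; we have not compared it with the journal version.

The proof in [6] is the only one we know for these theorems. For Theorem 1 it follows [3], [16], and [13]. It first obtains the rate of the oracle estimator by symmetrization, contraction, and Massart's inequality. It then checks the optimality conditions through a uniform bound for a process of indicator functions, referring to [13] for part of the work. Theorem 2 extends results of [9] and [16]. Its proof uses a separate quadratic expansion, a Bahadur representation, a block matrix inversion, and a bias lemma. Among later papers, [14] smooths the loss and thus studies a different estimator, and [7] treats linear models over a range of quantiles.

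Two observations shorten the argument. First, a subgradient of a convex function is bounded by a difference quotient. A step as long as the estimation error already gives the bound needed for Theorem 1. Thus the inequality that gives the rate also verifies the optimality conditions. Second, Theorem 2 needs only the difference of two minimal losses, and this is bounded by one increment of the loss. Neither minimum has to be expanded.

The ingredients have precedents. Localization by convexity is standard; see [5] and [3]. Passing from values of a convex criterion to its subgradients is classical and was used for M-estimators in [10]. Certifying the oracle estimator by a subgradient is the primal-dual witness method of [15], and our integral formula for the loss is Knight's identity [8]. The closest precedent for the second observation is [1], which treats large nuisance dimension for smooth criteria by bounding the gradient of the quadratic remainder. See also [4] for nonsmooth scores. The division into overfitting and underfitting, and the enlargement of an underfitted model by the true one, are as in [6]. Our contribution is the reduction of both theorems to Proposition 1 below, together with its direct proof.

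Section 2 recalls the procedures and Section 3 states the results. Section 4 lists the assumptions and deduces the theorems from Proposition 1. The supplement, which follows the references, proves that proposition and a routine lemma on the design.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\|\cdot\|$ and $\|\cdot\|_\infty$ for the $L_2$ and sup norms on $[0,1]$. The letter $C$ denotes positive constants that are free of $n$ and may change between occurrences. The relation $a_n\sim b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$. Finally, $p_n=p\vee n$.

## 2 Simultaneous variable selection and structure identification

The theorems of [6] are stated for the varying coefficient model. The observations $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are i.i.d., with $X_i\in\mathbb R^p$, $Z_i\in[0,1]$, and

$$Y_i=\sum_{j=1}^pX_{ij}g_j(Z_i)+\epsilon_i,\qquad \mathrm P(\epsilon_i\le0\mid X_i,Z_i)=\tau\in(0,1).\tag{1}$$

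Put $g_{cj}=\int_0^1g_j$ and $g_{vj}=g_j-g_{cj}$. The true model $\mathcal S^0$ is the pair of sets $\mathcal S^0_c=\{j\mid g_{cj}\ne0\}$ and $\mathcal S^0_v=\{j\mid g_{vj}\not\equiv0\}$.

Let $B_0=(B_{01},\dots,B_{0L})^T$ be the equispaced B-spline basis of a fixed order. Choose a matrix $A_0$ such that $B=A_0B_0$ satisfies

$$B=(L^{-1/2},B_{-1}^T)^T\quad\text{and}\quad\int_0^1B(z)B(z)^Tdz=L^{-1}I_L,\tag{2}$$

and set $W_i=X_i\otimes B(Z_i)\in\mathbb R^{pL}$.

The coordinates of $\mathbb R^{pL}$ fall into $2p$ blocks. The block $(\mathrm c,j)$ is the first coordinate belonging to covariate $j$, and the block $(\mathrm v,j)$ consists of the other $L-1$. We write $\gamma_J$ for the part of a vector $\gamma$ in block $J$, and call $\{J\mid\gamma_J\neq0\}$ its support. A model $\mathcal S=(\mathcal S_c,\mathcal S_v)$ is identified with a set of blocks. The vectors supported in $\mathcal S$ form a subspace $V_{\mathcal S}$ of dimension $d(\mathcal S)=|\mathcal S_c|+(L-1)|\mathcal S_v|$.

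With $\rho_\tau(y)=y(\tau-I\{y\le0\})$, AWG-Lasso minimizes

$$Q_V(\gamma;\lambda)=R_V(\gamma)+\lambda\sum_Jw_J|\gamma_J|,\qquad R_V(\gamma)=\frac1n\sum_{i=1}^n\rho_\tau(Y_i-W_i^T\gamma).\tag{3}$$

The weights $w_J\ge0$ may depend on the data in any way. The selected model $\widehat{\mathcal S}^\lambda$ is the support of a minimizer.

For a sequence $q_n\to\infty$, the information criterion is

$$\mathrm{HDIC}(\mathcal S)=\log R_{\mathcal S}+d(\mathcal S)\frac{q_n\log p_n}{2n},\qquad R_{\mathcal S}=\min_{\gamma\in V_{\mathcal S}}R_V(\gamma).\tag{4}$$

We call $\mathcal S$ a candidate if $|\mathcal S_c|\le M_c$ and $|\mathcal S_v|\le M_v$, where $M_c$ and $M_v$ are fixed positive integers. Let $\widehat{\mathcal S}$ minimize HDIC over all candidates. Given a set $\Lambda$ of tuning parameters, let $\hat\lambda$ minimize $\mathrm{HDIC}(\widehat{\mathcal S}^\lambda)$ over those $\lambda\in\Lambda$ for which $\widehat{\mathcal S}^\lambda$ is a candidate.

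## 3 Consistency results

The assumptions are stated in Section 4 and carry the same labels as in [6].

### 3.1 Adaptively weighted group Lasso

An oracle estimator is a minimizer of $Q_V(\cdot\,;\lambda)$ over $V_{\mathcal S^0}$. Write $w_{\mathcal S^0}=(w_J)_{J\in\mathcal S^0}$.

**Theorem 1** *Under Assumptions A1, A3–5, and B2, there is a constant $a_0$ such that the following holds for all fixed $a_1,a_2,a_3\ge a_0$ and $\kappa>0$. Suppose that*

$$\max_{J\in\mathcal S^0}w_J=O_p(1)\tag{5}$$

*and that, with probability tending to 1,*

$$\min_{j\notin\mathcal S_c^0}w_{(\mathrm c,j)}\ge(a_1|w_{\mathcal S^0}|)\vee1,\qquad\min_{j\notin\mathcal S_v^0}w_{(\mathrm v,j)}\ge(a_2|w_{\mathcal S^0}|)\vee1.\tag{6}$$

*Then, with probability tending to 1 and simultaneously for all $\lambda$ with*

$$a_3(n^{-1}\log p_n)^{1/2}\le\lambda\le(\log n)^\kappa(n^{-1}\log p_n)^{1/2},\tag{7}$$

*oracle estimators exist and are exactly the minimizers of $Q_V(\cdot\,;\lambda)$ over $\mathbb R^{pL}$. If $\lambda$ also satisfies Assumption A2, then $\mathrm P(\widehat{\mathcal S}^\lambda=\mathcal S^0)\to1$, whichever minimizer is chosen.*

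Theorem 1 of [6] also assumes its B1, B3, and B4, and concludes that the oracle estimator is one of the minimizers.

**Remark 1** In [6], condition (6) is imposed "for some" $a_1,a_2$. These constants must be sufficiently large, as the step following (41) there also requires. For example, let $p=2$, $X_{i1}\equiv1$, $X_{i2}\equiv2$, $g_1\equiv1$, $g_2\equiv0$, and $\tau=1/2$, with uniform $Z_i$ and independent standard normal errors. Unit weights satisfy (6) with $a_1=a_2=1$, and the other assumptions hold. Replacing a coefficient of $X_{i1}$ by half that coefficient on $X_{i2}$ preserves the fit and halves the penalty. So no minimizer has support $\mathcal S^0$.

### 3.2 Consistency of AWG-Lasso+HDIC

**Theorem 2** *Under Assumptions A1, A2'–A5', and B2', we have $\mathrm P(\widehat{\mathcal S}=\mathcal S^0)\to1$.*

The remaining B-assumptions in Theorem 2 of [6] are not needed.

**Corollary 1** *Let the assumptions of Theorem 2 hold and let the weights be as in Theorem 1. If $\Lambda$ contains a value $\lambda_n$ satisfying (7) and Assumption A2, then $\mathrm P(\widehat{\mathcal S}^{\hat\lambda}=\mathcal S^0)\to1$.*

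**Remark 2** The corollary in [6] takes $\lambda_n=c_n(n^{-1}\log p_n)^{1/2}$ with $c_n\to\infty$. It does not list Assumption A2, but uses it through Theorem 1, and A2' cannot replace it. To see this, drop the second covariate in Remark 1, keep $w_{(\mathrm c,1)}=1$, and take $w_{(\mathrm v,1)}$ large. Let $\Lambda=\{\lambda_n\}$, $q_n=c_n=\log n$, and $g_1\equiv c_n^{-1/4}L^{1/2}\lambda_n$. Then A2' holds. The derivative of $R_V$ at $0$ along $V_{\mathcal S^0}$ is $O_p(L^{-1/2}(g_1+n^{-1/2}))=o_p(\lambda_n)$, so the estimator is $0$ with probability tending to 1.

## 4 Proofs of the main theorems

We begin with the assumptions, in which all bounds are uniform in $n$. Let $\mathrm P_\epsilon$ and $\mathrm E_\epsilon$ denote probability and expectation given the design $\{(X_i,Z_i)\}_{i=1}^n$. Let $F_i$ and $f_i$ be the conditional distribution function and density of $\epsilon_i$. With $\min\emptyset=\infty$, put

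$$\sigma=(n^{-1}L\log p_n)^{1/2},\qquad\beta_n=\min_{j\in\mathcal S^0_c}|g_{cj}|\wedge\min_{j\in\mathcal S^0_v}\|g_{vj}\|.$$

**Assumption A1:** $|\mathcal S_c^0|\le C_c<M_c$ and $|\mathcal S_v^0|\le C_v<M_v$ for constants $C_c$ and $C_v$.

**Assumption A2:** $\beta_n/(\sigma+L^{1/2}\lambda|w_{\mathcal S^0}|)\to\infty$ in probability.

**Assumption A2':** $\beta_n/(q_n^{1/2}\sigma)\to\infty$.

**Assumption A3:** $L\sim n^{1/5}$. With $m=2$, the splines have degree at least $m-1$, and $\sum_j\sum_{k=0}^m\|g_j^{(k)}\|_\infty\le C$.

**Assumption A3':** The same holds with $m=3$.

**Assumption A4:** $\mathrm E\{B_{0l}^2(Z_1)X_{1j}^2\}\le C/L$ for all $l$ and $j$. Also $\max_{i,j}|X_{ij}|\le X_M$ for a nonrandom $X_M$ such that, for every $k>0$,

$$X_M(\log p_n)^{1/2}n^{-1/10}(\log n)^k\to0.\tag{8}$$

We take $X_M\ge1$, as [6] implicitly does when it deduces the admissible growth of $p$ from (8).

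**Assumption A4':** Assumption A4 holds with the left side of (8) multiplied by $q_n^{3/2}$.

**Assumption A5:** There are $C_f,c_f>0$ such that, for all $i$ and $|y|+|s|\le c_f$,

$$|F_i(y+s)-F_i(y)-sf_i(y)|\le C_fs^2\quad\text{and}\quad f_i(y)\le C_f.$$

**Assumption A5':** Assumption A5 holds and $\mathrm E|\epsilon_1|\le C$. (The further expansions included under this label in [6] are not used.)

To remove the factor $L^{-1}$ in (2), we rescale:

$$x_i=L^{1/2}W_i,\qquad\theta=L^{-1/2}\gamma,\qquad\mu=L^{1/2}\lambda.$$

Then (7) reads $a_3\sigma\le\mu\le(\log n)^\kappa\sigma$. As in [6], fix a spline approximation $\theta^*\in V_{\mathcal S^0}$ with

$$\theta^*_{(\mathrm c,j)}=g_{cj},\qquad\|g_{vj}-L^{1/2}B_{-1}^T\theta^*_{(\mathrm v,j)}\|_\infty\le CL^{-m};\tag{9}$$

see Section S.2. Since $L^{-2}\sim(L/n)^{1/2}\le\sigma$, (2) and (9) give

$$\min_{J\in\mathcal S^0}|\theta_J^*|\ge\beta_n-C\sigma.\tag{10}$$

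Define the approximation errors $\delta_i$ by $Y_i=x_i^T\theta^*+\delta_i+\epsilon_i$. In terms of $u=\theta-\theta^*$, the loss $R_V(\gamma)$ equals

$$R(u)=\frac1n\sum_{i=1}^n\rho_\tau(\epsilon_i+\delta_i-x_i^Tu).$$

Further, put

$$\Sigma=\frac1n\sum_{i=1}^nf_i(-\delta_i)x_ix_i^T,\qquad\mathbb S=\{\mathcal S\supset\mathcal S^0\mid|\mathcal S_c|\le C_c+M_c,\ |\mathcal S_v|\le C_v+M_v\}.$$

The family $\mathbb S$ has at most $p_n^C$ members, each with $d(\mathcal S)\le CL$. It contains $\mathcal S^0\cup\{J\}$ for every block $J$, and $\mathcal S^0\cup\mathcal S$ for every candidate $\mathcal S$.

**Assumption B2:** For some $c_0>0$, with probability tending to 1, $v^T\Sigma v\ge c_0|v|^2$ for all $v\in V_{\mathcal S^0}$.

**Assumption B2':** The same holds for all $v\in\bigcup_{\mathcal S\in\mathbb S}V_{\mathcal S}$.

The upper bounds we need for the design follow from these assumptions. They are verified in Section S.2.

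**Lemma 1** *Assume A1, A3 or A3', A4, and A5. With probability tending to 1, for all $v\in\bigcup_{\mathcal S\in\mathbb S}V_{\mathcal S}$,*

$$\frac1n\sum_i(x_i^Tv)^2\le C|v|^2,\qquad v^T\Sigma v\le C|v|^2,\qquad\max_i|x_i^Tv|\le CX_ML^{1/2}|v|,$$

$$\frac1n\sum_i\delta_i^2\le CL^{-2m},\qquad\max_i|\delta_i|\le CX_ML^{-m}.$$

The next proposition, proved in Section S.1, is the basis of both theorems. Let

$$H_{\mathcal S}=\{v\in V_{\mathcal S}\mid u^T\Sigma v=0\text{ for all }u\in V_{\mathcal S^0}\}.$$

This subspace depends on the data only through the design.

**Proposition 1** *Under the assumptions of Lemma 1, let $r=b_n\sigma$, where $b_n\ge1$ is nonrandom and*

$$b_nX_M(\log p_n)^{1/2}n^{-1/10}\log n\to0.\tag{11}$$

*There is a constant $C_0$, not depending on $(b_n)$, such that with probability tending to 1,*

$$\Big|R(u+v)-R(u)-u^T\Sigma v-\frac12v^T\Sigma v\Big|\le C_0\Big\{\Big(\frac{\dim H\cdot\log p_n}{n}\Big)^{1/2}+L^{-m}\Big\}|v|+\frac{C_0}n\tag{12}$$

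*for all $\mathcal S\in\mathbb S$, $H\in\{V_{\mathcal S},H_{\mathcal S}\}$, $u\in V_{\mathcal S}$, and $v\in H$ with $|u|\vee|u+v|\le r$.*

Apply (12) to an increment from $0$, with $H=V_{\mathcal S}$. Since $n^{-1}\le\sigma^2$, there is a constant $C_1$ such that, for all $\mathcal S\in\mathbb S$ and $\sigma\le t\le r$,

$$\Big|R(u)-R(0)-\frac12u^T\Sigma u\Big|\le C_1\sigma t\qquad(u\in V_{\mathcal S},\ |u|\le t).\tag{13}$$

**Remark 3** Only the overfitting case of Theorem 2 needs more than (13). One superfluous constant coefficient raises the penalty by just $q_n\log p_n/(2n)$, although the model may have dimension of order $L$. For this case, (47) of [6] asserts that the centered quadratic remainder is uniformly $o_p(n^{-1}\log p_n)$. The exponent in the tail bound (54) there is $o(L)$, so a union bound over a net does not appear to yield that assertion. We do not need it, because the main error term in (12) is proportional to the length of the increment.

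In both proofs below we work on the intersection of the events in Lemma 1, Proposition 1, and the assumptions, and we take $n$ large.

**Proof of Theorem 1)** Take $b_n=(\log n)^{\kappa+1}$, which satisfies (11) by Assumption A4. The objective function is

$$Q(u)=G(u)+\mu\sum_{J\notin\mathcal S^0}w_J|u_J|,\qquad G(u)=R(u)+\mu\sum_{J\in\mathcal S^0}w_J|\theta_J^*+u_J|.$$

Put $t=K(\sigma+\mu|w_{\mathcal S^0}|)$ with $K=1+2(C_1+1)/c_0$. By (5), with probability tending to 1 we have $\sigma\le t\le r/2$ for all $\lambda$ in (7).

For $u\in V_{\mathcal S^0}$ with $|u|=t$, (13), Assumption B2, and the Cauchy–Schwarz inequality give

$$Q(u)-Q(0)\ge t\,(c_0t/2-C_1\sigma-\mu|w_{\mathcal S^0}|)>0.$$

By convexity, $Q$ attains its minimum over $V_{\mathcal S^0}$, and every such minimizer $\hat u$ has $|\hat u|<t$.

If a finite convex function attains its minimum over a subspace at some point, it has a subgradient there that is orthogonal to the subspace (Theorem 27.4 of [11]). Since $G=Q$ on $V_{\mathcal S^0}$, the function $G$ has a subgradient $\zeta$ at $\hat u$ with $\zeta_J=0$ for all $J\in\mathcal S^0$.

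Let $J\notin\mathcal S^0$, and let $v$ be supported in $J$ with $|v|=t$. Both $\hat u$ and $\hat u+v$ lie in $V_{\mathcal S^0\cup\{J\}}$ and have norm at most $2t$. Hence (13) and Lemma 1 give a constant $C_2$ such that

$$\zeta^Tv\le G(\hat u+v)-G(\hat u)=R(\hat u+v)-R(\hat u)\le C_2t^2.\tag{14}$$

Maximizing over $v$ yields $|\zeta_J|\le C_2t$. By (6) and (7), both $\sigma$ and $\mu|w_{\mathcal S^0}|$ are at most $\mu w_J/a_0$. With $a_0=4C_2K$ we therefore have $|\zeta_J|\le\mu w_J/2$. Thus, for every $u\in\mathbb R^{pL}$,

$$Q(u)-Q(\hat u)\ge\sum_{J\notin\mathcal S^0}\big(\zeta_J^Tu_J+\mu w_J|u_J|\big)\ge\frac\mu2\sum_{J\notin\mathcal S^0}|u_J|.$$

So $\hat u$ is a global minimizer, and every global minimizer lies in $V_{\mathcal S^0}$. This is the first assertion.

Under Assumption A2, (10) gives $\min_{J\in\mathcal S^0}|\theta^*_J|>t>|\hat u|$ with probability tending to 1. The support of $\theta^*+\hat u$ is then $\mathcal S^0$. ∎

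**Proof of Theorem 2)** Take $m=3$ and $b_n=q_n^{1/2}(\log n)^2$, which satisfies (11) by Assumption A4'. Put $t=(\beta_n/2)\wedge(r/\log n)$. By Assumptions A2' and A4',

$$t^2/(q_n\sigma^2)\to\infty,\qquad t/r\to0,\qquad t\to0.\tag{15}$$

For every $\mathcal S\in\mathbb S$ we have

$$R(u)\ge R(0)+c_0t^2/4\qquad(u\in V_{\mathcal S},\ |u|\ge t).\tag{16}$$

Indeed, (13) and Assumption B2' give this for $|u|=t$, and convexity extends it along rays. So the minimum $R_{\mathcal S}$ is attained in $\{|u|<t\}$, and (13) gives

$$R(0)-C_1\sigma t\le R_{\mathcal S}\le R(0)\qquad(\mathcal S\in\mathbb S).\tag{17}$$

Next, $R(0)$ differs from $n^{-1}\sum_i\rho_\tau(\epsilon_i)$ by at most $\max_i|\delta_i|\to0$. Hence $R(0)=O_p(1)$ by Assumption A5'. Also $1/R(0)=O_p(1)$, because Assumption A5 gives a constant $c>0$ with $\mathrm P(|\epsilon_1|>c)\ge1/2$.

*Overfitting.* Let $\mathcal S\supsetneq\mathcal S^0$ be a candidate and put $\nu=d(\mathcal S)-d(\mathcal S^0)\ge1$. By Assumption B2' and Lemma 1, $\Sigma$ defines an inner product on $V_{\mathcal S}$ whose norm is uniformly equivalent to the Euclidean norm. Thus $V_{\mathcal S}=V_{\mathcal S^0}\oplus H_{\mathcal S}$ and $\dim H_{\mathcal S}=\nu$.

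Write a minimizer of $R$ over $V_{\mathcal S}$ as $u+v$, with $u\in V_{\mathcal S^0}$ and $v\in H_{\mathcal S}$. Then $u^T\Sigma v=0$ and $|u|\le C|u+v|\le Ct\le r$. Since $L^{-3}=o(n^{-1/2})$, (12) with $H=H_{\mathcal S}$ gives

$$R_{\mathcal S^0}-R_{\mathcal S}\le R(u)-R(u+v)\le-\frac{c_0}2|v|^2+C\Big(\frac{\nu\log p_n}n\Big)^{1/2}|v|+\frac Cn\le C\frac{\nu\log p_n}n.$$

Together with (17), this shows that

$$\log R_{\mathcal S^0}-\log R_{\mathcal S}\le\frac{R_{\mathcal S^0}-R_{\mathcal S}}{R_{\mathcal S}}\le O_p(1)\,\frac{\nu\log p_n}n,$$

where the $O_p(1)$ factor does not depend on $\mathcal S$. The penalty in (4) increases by $q_n\nu\log p_n/(2n)$, and $q_n\to\infty$. So, with probability tending to 1, all these candidates have larger HDIC than $\mathcal S^0$.

*Underfitting.* Let a candidate $\mathcal S$ omit a block $J\in\mathcal S^0$. For any $\theta\in V_{\mathcal S}$, the vector $u=\theta-\theta^*$ lies in $V_{\mathcal S\cup\mathcal S^0}$, and $|u|\ge|\theta^*_J|\ge t$ by (10). Now (16) and (17) give, with probability tending to 1 and for all such $\mathcal S$,

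$$\log R_{\mathcal S}-\log R_{\mathcal S^0}\ge\log\Big(1+\frac{c_0t^2}{4R(0)}\Big)\ge\frac{c_0t^2}{8R(0)}.$$

The entire penalty of $\mathcal S^0$ is at most $Cq_n\sigma^2$, which is of smaller order by (15).

Consequently $\mathcal S^0$ is the unique minimizer of HDIC among the candidates with probability tending to 1. ∎

**Proof of Corollary 1)** With probability tending to 1, $\widehat{\mathcal S}^{\lambda_n}=\mathcal S^0$ by Theorem 1, and every other candidate has larger HDIC by the preceding proof. ∎

# Supplement

## S.1 Technical results for Theorems 1 and 2

We use two classical inequalities for independent real random variables $U_1,\dots,U_n$; see Chapter 2 of [2]. Let $T=\sum_i(U_i-\mathrm EU_i)$ and $y>0$.

* **Bernstein.** If $|U_i|\le\alpha_1$ and $\sum_i\mathrm EU_i^2\le\alpha_2$, then $\mathrm P\{|T|>(2\alpha_2y)^{1/2}+2\alpha_1y\}\le2e^{-y}$.
* **Hoeffding.** If $U_i$ takes values in an interval of length $l_i$, then $\mathrm P\{|T|>(y\sum_il_i^2/2)^{1/2}\}\le2e^{-y}$.

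**Proof of Proposition 1)** Condition on a design for which the bounds of Lemma 1 hold. All estimates below are uniform over such designs.

Let $\Gamma_{\mathcal S}=\{u\in V_{\mathcal S}\mid|u|\le r\}$. Put $h=CX_ML^{1/2}r$, with $C$ so large that $|x_i^Tu|+|\delta_i|\le h$ for all $i$, $\mathcal S\in\mathbb S$, and $u\in\Gamma_{\mathcal S}$. Since $L\sim n^{1/5}$, the quantity $hL\log n$ has the order of the left side of (11). That condition also gives $X_M\log n=o(n^{1/10})$, $\log p_n=o(L)$, and $n^{1/2}r=o(L)$. Therefore $h\to0$, $r\to0$, and

$$hr+\Big(\frac{hL\log n}n\Big)^{1/2}+\frac{X_ML^{3/2}\log n}n=o(n^{-1/2}).\tag{S.1}$$

Define

$$\xi=\frac1n\sum_{i=1}^nx_i(I\{\epsilon_i\le0\}-\tau),\qquad D(u)=R(u)-\xi^Tu-\frac12u^T\Sigma u.$$

The left side of (12) equals $|\xi^Tv+D(u+v)-D(u)|$. We bound the linear term and the increment of $D$ separately.

*The linear term.* Choose a Euclidean orthonormal basis of each $V_{\mathcal S}$ and each $H_{\mathcal S}$, $\mathcal S\in\mathbb S$. This gives at most $p_n^C$ vectors $e$, all fixed given the design. We have $\mathrm E_\epsilon\xi=0$ and $\sum_i(x_i^Te)^2\le Cn$. By Hoeffding's inequality and a union bound, with probability tending to 1 all these vectors satisfy $|\xi^Te|\le C(n^{-1}\log p_n)^{1/2}$. The Cauchy–Schwarz inequality then gives

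$$|\xi^Tv|\le C(n^{-1}\dim H\cdot\log p_n)^{1/2}|v|\qquad(v\in H).\tag{S.2}$$

*One increment of $D$.* Fix $u$ and $u+v$ in $\Gamma_{\mathcal S}$. The Lipschitz function $s\mapsto\rho_\tau(y-s)$ has derivative $I\{y\le s\}-\tau$ for $s\neq y$. Hence

$$D(u+v)-D(u)=\frac1n\sum_{i=1}^n\int_{x_i^Tu}^{x_i^T(u+v)}\{\phi_i(s)-sf_i(-\delta_i)\}\,ds,\tag{S.3}$$

where $\phi_i(s)=I\{\epsilon_i\le s-\delta_i\}-I\{\epsilon_i\le0\}$.

On the range of integration, Assumption A5 gives

$$|\mathrm E_\epsilon\phi_i(s)-sf_i(-\delta_i)|\le C_fs^2+|F_i(-\delta_i)-F_i(0)|\le C_f\big\{h|x_i^Tu|+h|x_i^T(u+v)|+|\delta_i|\big\}.$$

This range has length $|x_i^Tv|$. By the Cauchy–Schwarz inequality and Lemma 1, the mean of (S.3) is at most $C(hr+L^{-m})|v|$ in absolute value.

The random part of the $i$-th summand is $U_i=\int_{x_i^Tu}^{x_i^T(u+v)}\phi_i(s)\,ds$. It satisfies $|U_i|\le|x_i^Tv|\,I\{|\epsilon_i|\le h\}$, and $\mathrm P_\epsilon(|\epsilon_i|\le h)\le2C_fh$. Bernstein's inequality thus applies with

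$$\alpha_1=CX_ML^{1/2}|v|,\qquad\alpha_2=Cnh|v|^2,\qquad y=K_0L\log n,$$

where $K_0$ is any fixed constant. By (S.1), the resulting deviation bound for $n^{-1}\sum_iU_i$ is $o(n^{-1/2})|v|$. For large $n$ we conclude that

$$|D(u+v)-D(u)|\le C(n^{-1/2}+L^{-m})|v|\tag{S.4}$$

outside an event of probability at most $2\exp(-K_0L\log n)$.

*All increments of $D$.* Since $r\le1$, comparison of volumes shows that $\Gamma_{\mathcal S}$ contains an $n^{-1}$-net with at most $(3n)^{d(\mathcal S)}$ points. Summed over $\mathcal S\in\mathbb S$, the number of pairs of net points is at most $p_n^C(3n)^{CL}\le\exp(CL\log n)$. For large $K_0$, therefore, (S.4) holds for all these pairs with probability tending to 1.

The integrand in (S.3) is bounded by $1+C_fh\le2$. By Lemma 1, $D$ is then $C$-Lipschitz on every $\Gamma_{\mathcal S}$. Moving two arbitrary points of $\Gamma_{\mathcal S}$ to nearest net points extends (S.4) to all pairs, with an additional term $C/n$.

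Adding (S.2) gives (12). The term $n^{-1/2}|v|$ is absorbed because $\dim H\ge1$ whenever $v\ne0$. ∎

## S.2 Properties of B-spline bases

We use the following standard facts about equispaced B-splines of fixed order; see [12].

1. We have $0\le B_{0l}\le1$, and at each point the number of nonzero $B_{0l}$ is at most the order.
2. The smallest eigenvalue of $\Omega_0=\int_0^1B_0B_0^T$ is at least $1/(CL)$.
3. If the degree is at least $m-1$, every $g$ with bounded $m$-th derivative is within $CL^{-m}\|g^{(m)}\|_\infty$ of a spline in the sup norm.

To obtain (9), apply the third fact to $g_{vj}$ for $j\in\mathcal S_v^0$, and subtract from the spline its integral. This at most doubles the error, and by (2) the result lies in the span of $B_{-1}$. The second fact and $A_0\Omega_0A_0^T=L^{-1}I_L$ give $|A_0^Ta|\le C|a|$ for all $a\in\mathbb R^L$.

**Proof of Lemma 1)** Write $v=(v_1^T,\dots,v_p^T)^T$ with $v_j\in\mathbb R^L$, and let $\eta_{jl}$ be the entries of $A_0^Tv_j$. Then $\sum_{j,l}\eta_{jl}^2\le C|v|^2$ and

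$$x_i^Tv=L^{1/2}\sum_{j,l}\eta_{jl}X_{ij}B_{0l}(Z_i).$$

By the definition of $\mathbb S$ and the first fact, this sum has a bounded number of nonzero terms. Hence

$$(x_i^Tv)^2\le CL\sum_{j,l}\eta_{jl}^2X_{ij}^2B_{0l}^2(Z_i),\tag{S.5}$$

which gives the bound on $\max_i|x_i^Tv|$.

The variables $X_{ij}^2B_{0l}^2(Z_i)$ lie in $[0,X_M^2]$ and have mean at most $C/L$. Apply Bernstein's inequality with $\alpha_1=X_M^2$, $\alpha_2=CnX_M^2/L$, and $y=3\log p_n$. Since $X_M^2\log p_n=o(L)$, the deviation bound for their average is $o(n^{-1/2}+L/n)=o(1/L)$. A union bound over the $pL$ pairs $(j,l)$ shows that all these averages are at most $C/L$ with probability tending to 1. Averaging (S.5) now gives $n^{-1}\sum_i(x_i^Tv)^2\le C|v|^2$.

Taking for $v$ the unit vector of block $(\mathrm c,j)$ yields $n^{-1}\sum_iX_{ij}^2\le C$. By (9), $|\delta_i|\le CL^{-m}\sum_{j\in\mathcal S_v^0}|X_{ij}|$, and both bounds on the $\delta_i$ follow. In particular $\max_i|\delta_i|\to0$, so $f_i(-\delta_i)\le C_f$ for large $n$. This gives $v^T\Sigma v\le C|v|^2$. ∎
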